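# On the Circuit Complexity of FlowAR Models: One Integer Sum and One Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** FlowAR generates images by combining scale-wise autoregression with flow matching. Cao et al. proved that FlowAR with constantly many scales and polynomial precision can be simulated in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$. Their proof passes through eight module lemmas, which rest on Chiang's circuits for floating-point arithmetic. We give a simpler proof of the same theorem, starting from integer arithmetic and assuming neither the module lemmas nor the floating-point circuits. The main step is an identity: rounded addition commutes with deleting the binary columns that lie far from every summand. A floating-point sum therefore reduces to one integer sum, even when its exponents are exponentially large. One binomial series then supplies both the square root and the exponential. No bound on weights or activations is needed beyond the floating-point format itself.

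## 1 Introduction

Many recent image generators work from coarse to fine. The visual autoregressive model VAR [TJY+24] predicts each resolution from the preceding ones, and FlowAR [RYH+24] adds a flow-matching network at every resolution.

Circuit complexity gives upper bounds on what such models can compute. Uniform $\mathsf{TC}^0$ simulations are known for transformers with logarithmic precision [MS23], for transformers with polynomial precision [Chi25], and for VAR [KLL+25]. Cao, Gong, Ke, Li, Liang, Sha, Shi and Song [CGK+25, Theorem 4.9] obtained the same bound for FlowAR.

The difficulty in their theorem lies in the arithmetic imported from [Chi25]. A $p$-bit floating-point number may have an exponent near $\pm2^p$, so a sum cannot be written out in binary. Small summands cannot simply be dropped, because the large ones may cancel or add up to an exact rounding tie. Square roots and exponentials must be evaluated over the same enormous range. This suggests a question:

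> *Can every operation of FlowAR be reduced to rounding a single explicit fraction?*

We show that it can. Our contributions are as follows.

- **One integer sum:** Replace each exponent by its rank among the columns near the summands, add, round, and undo the ranking. The result is the correctly rounded sum (Lemma 4.2).
- **One series:** A single truncated binomial series gives correctly rounded square roots and exponentials of relative error at most $2^{-p}$ (Lemmas 4.4–4.6).
- **Circuit complexity bound:** The theorem of Cao et al. follows by composition (Theorem 4.7).

The table compares our proof with the simplest earlier route known to us. Both start from the same classical integer arithmetic (Lemma 3.2).

| Step | [CGK+25] with [Chi25, Lemmas 10–12] | This paper |
|---|---|---|
| Two-term addition, division, comparison | Separate formulas with guard, round and sticky bits | No extra bits, separate adder or comparator |
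| Iterated addition | Form blocks, sum each, select the two largest sums, and distinguish three cases using a tie test | One integer sum and one rounding |
| Square root and exponential | Three series and a correction step for the root | One series and no correction |
| Architecture | Eight lemmas with depth counts | One composition step |

The separate result of [CGK+25] on fast approximate inference is not treated here.

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the circuit and number models. Section 4 contains the proof, and Section 5 concludes. Appendix A lists the equations of FlowAR. Appendix B covers other conventions for overflow and underflow.

## 2 Related Work

**Circuit complexity of neural models.** The closest works are [CGK+25], whose theorem we reprove, and [Chi25], whose number format we use. Our last step treats the whole network by closure under composition, as Chiang does for transformers [Chi25, Theorem 13]. Grohe [Gro26] states a similar principle for summation terms over exact rationals. Kolaitis and Sengupta [KS26] survey the area. Zhang et al. [ZGG+26] study flow matching with many sampling steps, taking a circuit bound for the network as a hypothesis.

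**Sums with large gaps.** The observation that terms below a wide gap cannot cancel a nonzero sum above it is standard for sparse polynomials [CKS99]. It also drives Chiang's block argument. Shortening the empty stretches of an accumulator is an idea from the design of hardware adders [TDXN13, DDD23]. We claim neither idea. Our contribution is to express the compression as an exact identity about ranks, prove it one column at a time, and use it in place of the block construction.

**Elementary functions.** Threshold circuits for power series are well known [MT99, HAB02], and Chiang uses them together with the usual range reductions, which we also use. Obtaining a logarithm from a very small power goes back to Briggs. The rounding bound (1) below is classical [JR18], as is the separation of square roots from rounding midpoints [MBD+18]. We prove both.

## 3 Preliminary

Section 3.1 sets up notation, Section 3.2 states the only circuit results that we import, and Section 3.3 defines the floating-point operations.

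### 3.1 Notations

We write $[m]=\{1,\dots,m\}$ and use $\circ$ for the entrywise product. Integers are written in binary, except that dimensions and the precision $p\ge1$ are written in unary. A rational is a pair of integers, not necessarily in lowest terms.

### 3.2 Circuit Complexity Class

**Definition 3.1 (Uniform $\mathsf{TC}^0$, [BIS90]).** A function on bit strings is in $\mathsf{TC}^0$ if it is computed by constant-depth, polynomial-size circuits with $\mathsf{NOT}$ gates and unbounded fan-in $\mathsf{AND}$, $\mathsf{OR}$ and $\mathsf{MAJORITY}$ gates. We always require $\mathsf{DLOGTIME}$-uniformity: gate types and wires can be checked in time logarithmic in the input length.

**Lemma 3.2 (Closure and exact arithmetic, [BIS90, HAB02]; see [Jeř12, Section 2]).**

- **Part 1.** $\mathsf{TC}^0$ is closed under composition and under applying a function to all entries of a list in parallel. Counting and selecting list entries are in $\mathsf{TC}^0$.
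- **Part 2.** For integers, subtraction, comparison, division with remainder, and the sum and product of a list are in $\mathsf{TC}^0$.

Clearing denominators gives comparison, floor, quotient, iterated sum and iterated product for rationals. Part 1 also lets us search through polynomially many candidates.

### 3.3 Floating-Point Operations

**Definition 3.3 (Floats and rounding, following [Chi25]).** A *float* is either $0$ or a number $\langle a,e\rangle:=a2^e$, stored as a pair of integers with $2^{p-1}\le|a|<2^p$. The set $\mathsf F_p$ consists of $0$ and the floats whose exponent satisfies $-2^p\le e<2^p$.

Put $\operatorname{rnd}(0)=0$. For any other real $x$, write $x=s2^e$ with $e\in\mathbb Z$ and $2^{p-1}\le|s|<2^p$. Let $a$ be the integer nearest to $s$, with ties to even. Then $\operatorname{rnd}(x)$ is the float of value $a2^e$, with no restriction on its exponent.

The function $\operatorname{rnd}$ is monotone, fixes powers of two, and commutes with multiplication by them. In the range $2^{e+p-1}\le|x|\le2^{e+p}$, it jumps only at odd multiples of $2^{e-1}$. The error $d=|a-s|$ satisfies $d\le\frac12$ and $|s|\ge2^{p-1}+d$, so

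$$|\operatorname{rnd}(x)-x|\le\frac{|x|}{2^p+1}.\tag{1}$$

**Definition 3.4 (Operations).** The operations on $\mathsf F_p$ are the following.

- **Exact:** copying, negation and $\mathsf{ReLU}(x)=\max(x,0)$.
- **Correctly rounded:** product, quotient, square root and the sum of a list. Each returns $\operatorname{rnd}$ of the exact result.
- **Exponential:** a fixed routine returning a float within relative error $2^{-p}$ of $\exp(x)$. As in [CGK+25, Chi25], supplying this routine is part of the simulation.

An operation returns the error symbol $\bot$ if it is undefined, if an argument is $\bot$, or if its result lies outside $\mathsf F_p$. These checks are integer comparisons, and we leave them implicit.

## 4 Complexity of FlowAR Architecture

Section 4.1 shows how to round a fraction, which settles products and quotients. Sections 4.2 and 4.3 reduce the remaining operations to this one. Section 4.4 proves the main theorem.

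### 4.1 Computing Products and Quotients in $\mathsf{TC}^0$

**Lemma 4.1 (Rounding in $\mathsf{TC}^0$).** Given a rational $q$ and an integer $k$, the float $\operatorname{rnd}(q2^k)$ can be computed in $\mathsf{TC}^0$. Hence so can floating-point products and quotients.

*Proof.* Suppose $q\ne0$ has numerator and denominator of at most $\ell$ bits. Then $q=s2^e$ with $2^{p-1}\le|s|<2^p$ for some $|e|\le\ell+p$, and we find $e$ by trying all candidates. Round $s$ by one division with remainder. If the result is $\pm2^p$, halve it and increment $e$. Finally, add $k$ to the exponent. The number $2^k$ is never written out.

The product and quotient of $\langle a,e\rangle$ and $\langle a',e'\rangle$ are $(aa')2^{e+e'}$ and $(a/a')2^{e-e'}$, both of the required form. ∎

### 4.2 Computing Iterated Sums in $\mathsf{TC}^0$

Picture the summands written one under another, with column $u$ carrying the weight $2^u$. We keep only the columns near some summand and renumber them consecutively.

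**Lemma 4.2 (Column deletion).** Let $m\ge1$, and let $a_i,e_i$ be integers with $|a_i|<2^p$ for $i\in[m]$. Define

$$U=\bigcup_{i\in[m]}\{u\in\mathbb Z:|u-e_i|\le p+m\},\qquad \operatorname{rk}(u)=|\{v\in U:v<u\}|,$$

$$S=\sum_{i\in[m]}a_i2^{e_i},\qquad T=\sum_{i\in[m]}a_i2^{\operatorname{rk}(e_i)}.$$

If $S=0$, then $T=0$. Otherwise, writing $\operatorname{rnd}(S)=\langle a,e\rangle$, we have

$$e\in U\qquad\text{and}\qquad\operatorname{rnd}(T)=\langle a,\operatorname{rk}(e)\rangle.$$

*Proof.* Fix an integer $t\notin U$. Deleting column $t$ means applying the map $\delta$ with $\delta(u)=u$ for $u<t$ and $\delta(u)=u-1$ for $u>t$.

Write $S=H+L$, where $H$ collects the terms with $e_i>t$. Applying $\delta$ to the exponents changes the sum to $S'=H/2+L$. Since every $|e_i-t|$ is at least $p+m+1$,

$$H\in2^{t+p+2}\,\mathbb Z,\qquad |L|<m\,2^{t-m-1}\le2^{t-2}.$$

- If $H=0$, then $S'=S=L$. If this number is nonzero, then $2^e\le|\operatorname{rnd}(L)|\le2^{t-2}$, so $e<t$.
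- If $H\ne0$, then every number within $2^t$ of $H$ has magnitude above $2^{t+p+1}$. There $\operatorname{rnd}$ has exponent greater than $t$ and jumps only at multiples of $2^t$. The numbers $S=H+L$ and $2S'=H+2L$ are equal or lie strictly between the same two consecutive multiples of $2^t$. Thus $e>t$ and $\operatorname{rnd}(S')=\operatorname{rnd}(S)/2$.

In both cases, either $S=S'=0$, or $e\ne t$ and $\operatorname{rnd}(S')=\langle a,\delta(e)\rangle$. Since $t\notin U$ was arbitrary, $e\in U$ whenever $S\ne0$.

The map $\delta$ translates each of the $m$ intervals forming $U$. So the column set of the new sum is $\delta(U)$, and each of its columns keeps its rank. Deleting the gaps one column at a time therefore reduces the lemma to the case where $U$ is an interval. In that case $\operatorname{rk}(u)=u-\min U$ on $U$ and $T=2^{-\min U}S$, and rounding commutes with this scaling. ∎

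The circuit uses only the final identity and never performs the individual deletions.

**Lemma 4.3 (Iterated addition in $\mathsf{TC}^0$).** Given $m$ floats with sum $S$, the float $\operatorname{rnd}(S)$ can be computed in $\mathsf{TC}^0$.

*Proof.* List $U$, with repetitions, as the $m(2p+2m+1)$ integers $e_i+j$ with $|j|\le p+m$. Compute the rank of each entry by counting the smaller entries that are first occurrences. Ranks are less than the length of this list, so $T$ is a sum of integers of polynomial length.

Compute $T$ by Lemma 3.2 and round it by Lemma 4.1. If $T=0$, return $0$. Otherwise $\operatorname{rnd}(T)=\langle a,f\rangle$, and we return $\langle a,e\rangle$, where $e$ is the element of $U$ of rank $f$. This is correct by Lemma 4.2. ∎

### 4.3 Computing Square Roots and Exponentials in $\mathsf{TC}^0$

Both functions come from the power $u^\theta$, taking $\theta=\frac12$ for the first and $u=2$ for the second. Throughout this section, $\varepsilon:=2^{-3p-5}$.

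**Lemma 4.4 (Binomial series in $\mathsf{TC}^0$).** Given rationals $u\in[1,4]$ and $\theta\in[0,1]$, one can compute in $\mathsf{TC}^0$ a rational $P(u,\theta)\ge1$ with

$$0\le u^\theta-P(u,\theta)\le\varepsilon^2.$$

*Proof.* Put $z=1-1/u\in[0,\frac34]$. The binomial series reads

$$u^\theta=(1-z)^{-\theta}=\sum_{k\ge0}\ \prod_{j=1}^k\frac{(\theta+j-1)\,z}{j}.$$

Its initial term is $1$, and every factor lies in $[0,\frac34]$. Let $P(u,\theta)$ be the sum of the first $N=18p+36$ terms, computed exactly by Lemma 3.2. Since $(3/4)^3<1/2$, the tail is at most $4(3/4)^N\le2^{-6p-10}=\varepsilon^2$. ∎

**Lemma 4.5 (Square root in $\mathsf{TC}^0$).** Given a float $x\ge0$, the float $\operatorname{rnd}(\sqrt x)$ can be computed in $\mathsf{TC}^0$.

*Proof.* For $x=\langle a,e\rangle>0$, put $k=\lfloor(e+p-1)/2\rfloor$ and $u=a2^{e-2k}$. Then $x=4^ku$, and $u\in[1,4)$ is a multiple of $2^{1-p}$. Return $\operatorname{rnd}(2^kP(u,\frac12))$, using Lemma 4.1.

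A jump $\xi\in[1,2]$ of $\operatorname{rnd}$ is an odd multiple of $2^{-p}$. Hence $4^p\xi^2$ is odd, whereas $4^pu$ is even, and

$$|\sqrt u-\xi|=\frac{|u-\xi^2|}{\sqrt u+\xi}\ge4^{-p-1}>\varepsilon^2.$$

So the interval $[P(u,\frac12),\sqrt u]$ contains no jump, and its endpoints round to the same float. ∎

**Lemma 4.6 (Exponential in $\mathsf{TC}^0$).** There is a $\mathsf{TC}^0$ exponential routine satisfying Definition 3.4.

*Proof.* Let $M=2^{p+1}$. Nonzero elements of $\mathsf F_p$ have magnitude in $[2^{-M},2^M]$. If $|x|\ge M$, every number within a factor $2$ of $\exp(x)$ is outside this range, so we return $\bot$.

Otherwise put $x'=0$ if $|x|<\varepsilon$, and $x'=x$ if not. Both tests can be read from the exponent, and $x'$ is a rational of $O(p)$ bits. Define

$$\lambda=\frac{P(2,\varepsilon)-1}{\varepsilon},\qquad y=\frac{x'}{\lambda},\qquad v=2^{\lfloor y\rfloor}P(2,\,y-\lfloor y\rfloor),$$

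and return $\operatorname{rnd}(v)$, using Lemma 4.1.

Both $1+\varepsilon\ln2$ and $P(2,\varepsilon)$ lie in $[2^\varepsilon-\varepsilon^2,2^\varepsilon]$, so $|\lambda-\ln2|\le\varepsilon$. In particular, $\lambda>\frac12$ and $|y|\le2^{p+2}$. Since $\ln$ is $1$-Lipschitz on $[1,\infty)$, Lemma 4.4 gives $|\ln v-y\ln2|\le\varepsilon^2$. Therefore

$$|\ln v-x|\le\varepsilon^2+|y|\,|\ln2-\lambda|+|x'-x|\le2^{p+3}\varepsilon=2^{-2p-2}.$$

It follows that $v$ approximates $\exp(x)$ with relative error at most $\eta=2^{-2p-1}$. By (1), the relative error after rounding is at most

$$\eta+\frac{1+\eta}{2^p+1}=\frac{1+(2^p+2)\eta}{2^p+1}\le\frac{1+2^{-p}}{2^p+1}=2^{-p}.\qquad∎$$

### 4.4 Circuit Complexity Bound for FlowAR

We now assemble the operations.

**Theorem 4.7 (FlowAR in $\mathsf{TC}^0$; Theorem 4.9 of [CGK+25]).** Consider the FlowAR model of Definition A.2 under the following conditions.

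- **Part 1.** The largest feature map has height and width $n$.
- **Part 2.** The number of channels is $c\le n$.
- **Part 3.** The precision is $p\le\operatorname{poly}(n)$.
- **Part 4.** The number of scales is $K=O(1)$.

Then a $\mathsf{DLOGTIME}$-uniform family of threshold circuits of size $\operatorname{poly}(n)$ and depth $O(1)$ computes the output of the model from its inputs, weights, noise and time steps.

*Proof.* Every operation of Definition 3.4 is in $\mathsf{TC}^0$. The exact ones at most inspect or change a sign, and the others are covered by Lemmas 4.1, 4.3, 4.5 and 4.6.

Call a *step* the creation of a polynomial-size array by applying one such operation, at every position, to earlier entries whose addresses are given by integer arithmetic on the position. Each step is in $\mathsf{TC}^0$ by Lemma 3.2.

An entrywise operation, row sum or rearrangement takes one step. A matrix product takes two: form all products $X_{ik}Y_{kj}$, then sum over $k$. Every formula in Appendix A is a fixed composition of these. Since $K=O(1)$, the model is a composition of $O(1)$ steps and lies in $\mathsf{TC}^0$. Its input has $\operatorname{poly}(n)$ bits, which gives the size bound. ∎

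The statement in [CGK+25] lists a fifth condition, that the arithmetic circuits have constant depth. Sections 4.1–4.3 prove this condition. Treating the weights as inputs makes one uniform family serve for all weights, and any particular weights can be substituted into it.

## 5 Conclusion

We derived the uniform $\mathsf{TC}^0$ bound for FlowAR directly from integer arithmetic, at polynomial precision and over the full exponent range. Each inexact operation rounds one fraction. That fraction is immediate for products and quotients, comes from column deletion for sums, and comes from the binomial series for square roots and exponentials. Only the final composition refers to FlowAR, so the proof applies to any architecture made of constantly many such steps.

## Appendix A. Model Formulation for FlowAR

We restate the model of [CGK+25, Appendix B]. An $h\times w\times c$ tensor is identified with an $hw\times c$ matrix, and $\mathbf 1$ is an all-ones array of the appropriate shape. Each occurrence of a layer has its own weights.

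**Definition A.1 (Layers).**

- **Up-sampling by a factor $r$:** $\displaystyle\phi_{\rm up}(X)_{i,j,l}=\sum_{s,t=-1}^{2}W(s)\,W(t)\,X_{\lfloor i/r\rfloor+s,\ \lfloor j/r\rfloor+t,\ l}$.
- **Down-sampling:** $\phi_{\rm down}(X)=\Phi X$ for a given matrix $\Phi$.
- **MLP:** $\mathsf{MLP}(X)=XW+\mathbf 1b$, where $b$ is a row vector.
- **Feed-forward:** $\mathsf{FFN}(X)=X+\mathsf{MLP}(\mathsf{ReLU}(\mathsf{MLP}(X)))$.
- **Attention:** $\mathsf{Attn}(X)=D^{-1}AXW_V$, where $A=\exp(XW_QW_K^\top X^\top)$ entrywise and $D=\operatorname{diag}(A\mathbf 1)$. The inverse is formed by taking reciprocals on the diagonal.
- **Layer normalization:** $\mathsf{LN}(X)_{j,l}=(X_{j,l}-\mu_j)\big/\sqrt{\sigma_j^2}$, where $\mu_j=\sum_lX_{j,l}/c$ and $\sigma_j^2=\sum_l(X_{j,l}-\mu_j)^2/c$.
- **Flow matching:** Split the $6c$ channels of $\mathsf{MLP}(Y+t\mathbf 1)$ into $\alpha_1,\alpha_2,\beta_1,\beta_2,\gamma_1,\gamma_2$, and set

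$$F'=\mathsf{Attn}(\gamma_1\circ\mathsf{LN}(F)+\beta_1)\circ\alpha_1,\qquad\mathsf{NN}(Y,F,t)=\mathsf{MLP}(\gamma_2\circ\mathsf{LN}(F')+\beta_2)\circ\alpha_2.$$

**Definition A.2 (FlowAR).** Scale $i\in[K]$ has integer side length $n_i=n/r^{K-i}$. We are given an initial map $Z_{\rm init}$ of side $n_1$, noise tensors $F_i^0$ of side $n_i$, and times $t_i\in[0,1]$. For $i=1,\dots,K$, compute

$$
\begin{aligned}
Z_i&=\mathsf{Concat}\big(Z_{\rm init},\phi_{\rm up}(Y_1),\dots,\phi_{\rm up}(Y_{i-1})\big),\\
\widehat Y_i&=\text{the last }n_i^2\text{ rows of }\mathsf{FFN}(\mathsf{Attn}(Z_i)),\\
\widetilde Y_i&=\mathsf{NN}\big(\widehat Y_i,\ t_i\widehat Y_i+(1-t_i)F_i^0,\ t_i\big).
\end{aligned}
$$

At inference, $Y_j=\widetilde Y_j$. When the model is instead driven by an $n\times n\times c$ input tensor $X$, the map $Y_j$ is $\phi_{\rm down}(X)$ at side $n_j$. The output is $\widetilde Y_K$. All data lie in $\mathsf F_p$, and the formulas are evaluated with the operations of Definition 3.4 under any fixed bracketing.

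The proof of Theorem 4.7 covers both modes. It also covers zero padding or clamping at the image boundary, and the quadratic interpolation path considered in [CGK+25]. Division by $c$ may use the exact integer $c$, since Lemma 4.1 accepts any fraction.

## Appendix B. Results Outside the Exponent Range

Cao et al. do not specify what happens on overflow or underflow, and the choice of $\bot$ in Definition 3.4 is inessential. Our circuits determine the sign of an out-of-range result and the direction in which it leaves the range. They can therefore saturate or flush to zero instead.

For the correctly rounded operations, they can also return the nearest element of $\mathsf F_p$, as in [Chi25]. The only additional test compares the exact result with $\pm\tau/2$, where the power of two $\tau$ is the least positive element of $\mathsf F_p$.

- For a product or quotient, use the exact form $s2^{e+k}$ found in the proof of Lemma 4.1.
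- For a sum, append the summand $\mp\tau/2$ and read the sign from Lemma 4.3, which allows arbitrary exponents.
- The square root of a positive $x\in\mathsf F_p$ lies between $x$ and $1$, so it never leaves the range.
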